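# The price of myopia in false data injection attacks on distributed process estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choraria, Chattopadhyay, Mitra and Ström steer the estimates of a Kalman-consensus filter towards a target, under a budget on the mean $\chi^2$ statistic, by optimizing one time step at a time. This paper determines how much any other attack can improve on that myopic attack when all nodes are attacked. If the open-loop matrix of the filter has norm at most $\varrho<1$, the mean-square deviation from the target can be reduced by at most a factor $1/(1-\varrho^2)$, and this factor is sharp. The exact factor is also found when the myopic attacker has $\beta$ times the budget. Next, a scalar process with coefficient in $(0,1)$ and a common consensus gain is considered. For fixed $\beta>1$, the worst-case factor on $N$ nodes with arbitrary sensors is $\Theta(N^{2/3})$ on a line, and $\Theta(\Delta^{1/3}N^{4/3})$ over graphs of maximum degree $\Delta\ge3$. Finally, the low-complexity online attack is shown to converge under the norm condition, with full-rank gains and monotone step sizes. Without the norm condition, the myopic attack can destabilize an optimal Kalman filter of a stable process.

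## I. Introduction

Many cyber-physical systems estimate a physical process over a sensor network. In a false data injection (FDI) attack, an adversary alters the sensor readings while trying to pass the tests that monitor them. The design of such attacks has been studied extensively for a single estimator: linear attacks on the $\chi^2$ detector [4], attacks with a control objective [5], one-step and whole-horizon attacks under a Kullback–Leibler constraint [6], and myopic attacks on nonlinear filters [7].

For the Kalman-consensus filter (KCF) [3], the authors of [1], [2] posed the problem of steering every node's estimate to a target; quickest detection in such networks was later treated in [8]. They point out in [1] that their problem is a constrained Markov decision process, and they replace it by a sequence of one-step problems. They do not bound the resulting loss, and they leave open the convergence of their low-complexity online algorithms. Short-horizon rules have been analyzed in predictive control [9] and smoothed online optimization [10], for other cost models. We know of no earlier bound on the loss in the problem of [1].

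Our contributions, all for the case where every node is attacked, are the following.

1. For a contractive open-loop matrix, we find the exact worst-case ratio between the myopic and the optimal deviation (Theorem 1). It depends on the contraction factor, the condition number of the gains, and the ratio $\beta\ge1$ of the two budgets.
2. For a scalar process with coefficient in $(0,1)$, a common consensus gain and fixed $\beta>1$, we find the order of the worst-case ratio in the size and maximum degree of the network (Theorem 2).
3. We prove convergence of the algorithm OLAADE-KKT-1-LC of [1] for a contractive open-loop matrix, full-rank gains and monotone step sizes (Theorem 3).
4. We show that stability cannot replace contraction. The example contradicts Lemma 5 of [1] (Theorem 4).

Several ingredients are borrowed. Giving the online algorithm extra resources goes back to [12]. The constant $1/(1-\varrho^2)$ is familiar from projected fixed-point equations [11]. We also use the angle form of the Kantorovich inequality [13], regularization by inf-convolution [14], and the Poisson equation method of stochastic approximation [15].

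Section II gives the model and Section III the error dynamics. Sections IV and V determine the price of myopia, Section VI treats convergence, and Section VII concludes. The theorems are proved in the appendices.

## II. System model

A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the spectral norm.

### A. Sensing and estimation model

There are $N$ nodes on a connected simple graph with Laplacian $L$ and degrees at most $\Delta$. The process $x(t)\in\mathbb R^q$ and the observation at node $k$ are

$$x(t+1)=Ax(t)+w(t),\qquad y_k(t)=H_kx(t)+v_k(t).$$

The noises are independent, white and Gaussian, with covariances $Q$ and $R_k\succ0$. As in [1], $(A,Q^{1/2})$ is stabilizable and each $(A,H_k)$ is observable. With the innovation $z_k(t)=y_k(t)-H_kA\hat x^{(k)}(t-1)$, the KCF is

$$\hat x^{(k)}(t)=A\hat x^{(k)}(t-1)+G_kz_k(t)+C_kA\sum_{j\sim k}\big(\hat x^{(j)}(t-1)-\hat x^{(k)}(t-1)\big).$$

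The initial estimates are deterministic. Let $\Sigma_k\succ0$ be the steady-state covariance of $z_k$ under no attack. Symbols without the index $k$ denote stacked vectors or block-diagonal matrices.

### B. The FDI attack

The attacker alters the observations so that node $k$ receives an innovation $\tilde z_k(t)$ of the attacker's choice. Put

$$u(t)=\Sigma^{-1/2}\tilde z(t),\qquad \theta(t)=\mathbf 1\otimes x^*-\hat x(t),$$

where $x^*$ is the target. Thus $|u(t)|^2$ is the sum of the nodes' $\chi^2$ statistics, and

$$\theta(t)=F\theta(t-1)+r-Bu(t),\tag{1}$$

where

$$F=\big(I-C(L\otimes I)\big)(I\otimes A),\qquad r=\mathbf 1\otimes(I-A)x^*,\qquad B=G\Sigma^{1/2}.$$

We call $F$ the *open-loop matrix*. If $C_k=cI$ with $0\le c\le1/\Delta$, then $\|F\|=\|A\|$. We write $K=BB'=\operatorname{diag}(G_k\Sigma_kG_k')$. Its condition number is taken to be $\infty$ if $K$ is singular.

### C. The optimization problem

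The *deviation* and the *energy* of an attack are

$$D=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E|\theta(t)|^2,\qquad E=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E|u(t)|^2 .$$

Problem (CP) of [1] is to minimize $D$ subject to $E\le\mathcal E$. The choice $\mathcal E=\alpha\eta/J$ keeps the detection probability at most $\alpha$ for detectors with threshold $\eta$ and window $J$. Let $D^*(\mathcal E)$ be the optimal value over *all* random sequences $u(t)$.

The attacks of [1] are linear: $\tilde z_k=T_kz_k+b_k$, where $b_k(t)$ is Gaussian with mean $M_k(\hat x^{(k)}(t-1)-x^*)+d_k$ and covariance $S_k$. The parameters are chosen at each time from the attacker's history $\mathcal F_{t-1}$, in one of two ways.

* The **myopic attack** (problem (MCP) and algorithm LAADE-KKT of [1]) minimizes $\mathbb E[|\theta(t)|^2\mid\mathcal F_{t-1}]+\xi\sum_k\|M_k\|_F^2$ over all the parameters, subject to $\mathbb E[|u(t)|^2\mid\mathcal F_{t-1}]\le\mathcal E$. Here $\xi>0$. Its deviation is denoted by $D^{\rm my}(\mathcal E)$.
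* The **$\lambda$-rule** moves this constraint into the objective with a multiplier $\lambda$. The matrices $T_k$ may be free or fixed; the experiments of [1] fix $T_k=I$. Its deviation and energy are denoted by $D_\lambda$ and $E_\lambda$. The OLAADE-KKT algorithms apply this rule while adapting $\lambda$.

We assume that the one-step problems are solved exactly.

## III. Error dynamics under myopic attack

Let $p(t)=F\theta(t-1)+r$.

**Lemma 1.** *Under the $\lambda$-rule with $\lambda>0$, we have $u=\bar u+\zeta$ and $\theta=\bar\theta-B\zeta$, where*

$$\bar u(t)=B'(\lambda I+K)^{-1}p(t),\qquad \bar\theta(t)=\lambda(\lambda I+K)^{-1}p(t).\tag{2}$$

*In particular, $\lambda\bar u=B'\bar\theta$. If the $T_k$ are fixed, then $\zeta(t)=\Sigma^{-1/2}T\big(y(t)-\mathbb E[y(t)\mid\mathcal F_{t-1}]\big)$. If they are free, then $\zeta=0$.*

*Proof.* Let $\bar u=\mathbb E[u\mid\mathcal F_{t-1}]$ and $\zeta=u-\bar u$. The objective is

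$$|p-B\bar u|^2+\lambda|\bar u|^2+\mathbb E\big[|B\zeta|^2+\lambda|\zeta|^2\mid\mathcal F_{t-1}\big]+\xi\sum_k\|M_k\|_F^2 .$$

The vectors $d_k$ can give $\bar u$ any value, whatever the other parameters are. Hence $M_k=0$ and $S_k=0$, and $T_k=0$ if it is free. Minimizing over $\bar u$ gives (2). ∎

When $K\succ0$, we also use (2) to define the rule at $\lambda=0$. The closed-loop matrix is $\lambda(\lambda I+K)^{-1}F$. It does not depend on $T$, and its norm is at most $\|F\|$.

**Lemma 2.** *Let $\|F\|<1$ and $\mathcal E>0$.*

*(a) $D^{\rm my}(\mathcal E)=|\theta|^2$, where $\theta$ is the unique vector for which some $u$ and $\lambda\ge0$ satisfy*

$$(I-F)\theta+Bu=r,\quad \lambda u=B'\theta,\quad |u|^2\le\mathcal E,\quad \lambda(\mathcal E-|u|^2)=0.\tag{3}$$

*(b) $D^*(\mathcal E)=\min\{|\theta^*|^2:\ (I-F)\theta^*+Bu^*=r,\ |u^*|^2\le\mathcal E\}$.*

*Proof.* (a) As in Lemma 1, randomness in $u$ does not help. So $\theta(t)=p(t)-\Pi(p(t))$, where $\Pi$ is the projection onto the convex set $\{Bu:|u|^2\le\mathcal E\}$. The map $I-\Pi$ is nonexpansive, so this recursion is a contraction. Conditions (3) are the KKT conditions at its fixed point.

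(b) A constant input $u^*$ drives $\theta(t)$ to $\theta^*$. Conversely, take a feasible attack with $D<\infty$, and average the expectation of (1) over $t\le n$. The boundary term tends to zero because $|\mathbb E\theta(n)|=O(\sqrt n)$. By Jensen's inequality, any limit point of the averages is a feasible pair with $|\theta^*|^2\le D$. ∎

Multiplying $x^*$ by $a$ and $\mathcal E$ by $a^2$ multiplies both deviations by $a^2$. An example for one budget therefore gives an example for every budget.

## IV. The exact price of myopia

For $0<\varrho<1$, $1\le\kappa\le\infty$ and $\beta\ge1$, define

$$\sigma=\frac{\kappa(\sqrt\beta+1)-(\sqrt\beta-1)}{\kappa(\sqrt\beta+1)+(\sqrt\beta-1)}\qquad(\sigma=1\text{ if }\kappa=\infty),$$

$$\gamma=\begin{cases}1,&\varrho^2+\sigma^2\le1,\\[2pt] \big(\varrho\sqrt{1-\sigma^2}+\sigma\sqrt{1-\varrho^2}\big)^{-2},&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Consider systems with $\|F\|\le\varrho$ for which $K$ has condition number at most $\kappa$.*

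*(a) For every $\mathcal E>0$,*

$$D^{\rm my}(\beta\mathcal E)\le\gamma\,D^*(\mathcal E).$$

*(b) Fix the $T_k$ and $\lambda>0$. Take any attack $\tilde z_k=T_kz_k+b_k(t)$ in which $b_k(t)$ depends only on observations before time $t$ and on private randomness. If its energy satisfies $\beta E\le E_\lambda$, then its deviation satisfies $D_\lambda\le\gamma D$.*

*(c) The constant in (a) cannot be reduced, even for one node with $q=2$, symmetric $A$ and the steady-state Kalman gain. If $\kappa>1$, it cannot be reduced on any prescribed graph either.*

*Proof.* See Appendix A. ∎

At equal budgets, $\sigma=1$ and the sharp bound is

$$D^*(\mathcal E)\ \ge\ (1-\varrho^2)\,D^{\rm my}(\mathcal E).$$

For example, if $\varrho=1/2$, no attack, linear or not, reduces the deviation of the myopic attack by more than 25%.

For slowly varying processes, the loss at equal budgets is unbounded. If $\kappa<\infty$, any extra budget bounds it uniformly in $\varrho$, since for $\beta>1$

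$$\sup_{\varrho<1}\gamma=\frac{\big((\kappa+1)\sqrt\beta+\kappa-1\big)^2}{4\kappa(\beta-1)} .$$

When $\kappa=1$, twice the budget gives at most twice the optimal deviation.

## V. Dependence on the network

### A. Scalar process with arbitrary sensors

Theorem 1 gives no uniform bound when the process is slow and the sensors are very unequal. In that regime the graph limits the loss.

Fix $\beta>1$. Consider all systems on $N\ge3$ nodes with degrees at most $\Delta$ such that

$$q=1,\qquad 0<A<1,\qquad C_k=c\in(0,1/\Delta],\qquad K\succ0.$$

Let $\Gamma(N,\Delta)$ be the least constant such that $D^{\rm my}(\beta\mathcal E)\le\Gamma(N,\Delta)D^*(\mathcal E)$ for all these systems, all targets and all budgets.

**Theorem 2.** *There are positive constants $c_\beta$, $C_\beta$ and $N_\beta$, depending only on $\beta$, such that for $N\ge N_\beta$,*

$$c_\beta N^{2/3}\le\Gamma(N,2)\le C_\beta N^{2/3},$$

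$$c_\beta\,\Delta^{1/3}N^{4/3}\le\Gamma(N,\Delta)\le\frac{5\,\Delta^{1/3}N^{4/3}}{(1-\beta^{-1/2})^2}\qquad(3\le\Delta<N).$$

*The first lower bound holds on the line. In both lower bounds, each node uses the steady-state Kalman gain of its own scalar sensor, and the KCF is stable under no attack.*

*Proof.* See Appendix B. ∎

### B. Discussion

The experiments of [1] use a line and a 3-regular graph. For degrees two and three, the worst-case exponents are $2/3$ and $4/3$.

The examples exploit two mistakes. First, the myopic attacker spends its budget on many nodes with small errors and neglects a short chain of nodes with large errors. This happens already on a line. Second, in steady state it never pushes an estimate past the target. A far-sighted attacker overshoots near a well-connected node and lets consensus pull the others along.

## VI. Convergence analysis

The algorithm OLAADE-KKT-1-LC of [1] applies the $\lambda(t-1)$-rule at time $t$ and then sets

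$$\lambda(t)=\big[\lambda(t-1)+b(t)(|u(t)|^2-\mathcal E)\big]_0^{A_0}.\tag{4}$$

The brackets denote projection onto $[0,A_0]$, and the step sizes satisfy $\sum b(t)=\infty$ and $\sum b(t)^2<\infty$. In this section the $T_k$ are fixed and the attacker's own Kalman filter is in steady state, so that $\zeta(t)$ is i.i.d. Gaussian.

**Theorem 3.** *Let $\|F\|<1$ and $K\succ0$, let $b(t)$ be nonincreasing, and let $E_{A_0}<\mathcal E<E_0$. Then $E_\lambda=\mathcal E$ has a unique solution $\lambda^*\in[0,A_0]$, and $\lambda(t)\to\lambda^*$ almost surely. The online attack has energy $\mathcal E$ and deviation $D_{\lambda^*}$, so Theorem 1(b) applies to it.*

*Proof.* See Appendix C. ∎

Assumption 1 of [1], with $T_k=I$, asks only that the KCF be stable under no attack. Lemma 5 there deduces that the parameters $d_k(t)$ reach a steady-state distribution for every fixed $\lambda$. This overlooks the feedback contained in $d_k(t)$.

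**Theorem 4.** *There is a one-node system with $q=2$, $A^2=0$, the steady-state Kalman gain and $T=I$, which satisfies Assumption 1 of [1] and has the following properties for every target.*

*(a) For $1\le\lambda\le9$, the $\lambda$-rule has $\mathbb E|\theta(t)|^2\to\infty$, and $d(t)$ does not converge in distribution.*

*(b) For every sufficiently large $\mathcal E$, some $\lambda\in(9,10]$ has $E_\lambda=\mathcal E$ and $D_\lambda\ge9(\mathcal E-2)$.*

*Proof.* See Appendix D. ∎

Thus a multiplier that meets the budget exactly can be arbitrarily worse than not attacking at all.

## VII. Conclusions

For contractive filters with all nodes attacked, we found the exact factor by which the myopic attack of [1] can be improved. For scalar processes with a common consensus gain and extra budget, we found how the worst case grows with the network. These results concern the mean $\chi^2$ budget of (CP). They do not cover the exact detection probability constraint or networks with unattacked nodes.

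## Appendix A: Proof of Theorem 1

Put $\tau=\beta^{-1/2}$ and $\omega=\arcsin\varrho+\arcsin\sigma<\pi$. Then $\gamma=1$ if $\omega\le\pi/2$, and $\gamma=1/\sin^2\omega$ otherwise. For finite $\kappa$, put $k_-=1-\tau$ and $k_+=\kappa(1+\tau)$, so that $\sigma=(k_+-k_-)/(k_++k_-)$.

**Lemma 3.** *Let $B$ be a bounded operator between real Hilbert spaces such that $BB'$ has condition number at most $\kappa$. Let $\lambda\ge0$ and $\phi=B(u-u^*)$. Suppose that*

$$\lambda u=B'\theta,\qquad \lambda|u^*|\le\lambda\tau|u|,\qquad |\delta-\phi|\le\varrho|\delta| .$$

*Then $|\theta|^2\le\gamma|\theta+\delta|^2$.*

*Proof.* We may assume $\theta\ne0$ and $\delta\ne0$. The third condition gives $\phi\neq0$ and $\angle(\phi,\delta)\le\arcsin\varrho$. We claim that $\angle(\theta,\phi)\le\arcsin\sigma$.

If $\sigma=1$, the claim follows from $\langle\theta,\phi\rangle=\lambda\langle u,u-u^*\rangle\ge0$.

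If $\sigma<1$, then $\kappa<\infty$, so $B'\theta\neq0$ and $\lambda>0$. Let $X$ be a reflection multiplied by $|u^*|/|u|$, chosen so that $Xu=u^*$. Then $X$ is self-adjoint, $\|X\|\le\tau$, and $\lambda\phi=B(I-X)B'\theta$. Hence $\phi$ is a positive multiple of $Y\theta$, for a self-adjoint $Y$ with spectrum in $[k_-,k_+]$. Since $(Y-k_-)(k_+-Y)\succeq0$,

$$(k_++k_-)\langle\theta,Y\theta\rangle\ge|Y\theta|^2+k_+k_-|\theta|^2\ge2\sqrt{k_+k_-}\,|\theta||Y\theta| .$$

So $\cos\angle(\theta,\phi)\ge\sqrt{1-\sigma^2}$, which proves the claim.

The triangle inequality for angles gives $\angle(\theta,\delta)\le\omega$. Therefore $|\theta+\delta|\ge|\theta|$ if $\omega\le\pi/2$, and $|\theta+\delta|\ge|\theta|\sin\omega$ otherwise. ∎

*Part (a).* Take $(\theta,u,\lambda)$ from (3) with budget $\beta\mathcal E$, and $(\theta^*,u^*)$ from Lemma 2(b) with budget $\mathcal E$. Then $\delta=\theta^*-\theta$ satisfies $\delta-B(u-u^*)=F\delta$, and Lemma 3 applies.

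*Part (b).* Assume $D<\infty$. Fix a generalized limit $\operatorname{Lim}$, for instance along a free ultrafilter. On processes of bounded average power, define

$$\langle f,g\rangle=\operatorname{Lim}_n\frac1n\sum_{t=1}^n\mathbb E\,f(t)'g(t).$$

Factoring out null processes and completing gives a Hilbert space, on which matrices act pointwise.

The true observations do not depend on the attack. So the competing attack has $u^*=\bar u^*+\zeta$ and $\theta^*=\bar\theta^*-B\zeta$, with the same $\zeta$ as in Lemma 1. Moreover, $\zeta(t)$ has mean zero and is independent of all barred quantities at time $t$.

The $\lambda$-rule is a stable linear system driven by white noise with convergent covariance, so its averages converge. Hence

$$E_\lambda=|\bar u|^2+|\zeta|^2,\qquad D_\lambda=|\bar\theta|^2+|B\zeta|^2,$$

$$E\ge|\bar u^*|^2+|\zeta|^2,\qquad D\ge|\bar\theta^*|^2+|B\zeta|^2 .$$

The hypothesis $\beta E\le E_\lambda$ gives $|\bar u^*|\le\tau|\bar u|$. The process $\delta=\theta^*-\theta=\bar\theta^*-\bar\theta$ satisfies

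$$\delta(t)-B(\bar u(t)-\bar u^*(t))=F\delta(t-1),\qquad\delta(0)=0.$$

Lemma 3 gives $|\bar\theta|^2\le\gamma|\bar\theta^*|^2$. Since $\gamma\ge1$, part (b) follows.

For part (c) we need to realize a prescribed $K$ by a Kalman filter.

**Lemma 4.** *Let $A$ have spectral radius less than one, and let $K_0\succ0$. For $\epsilon>0$ small enough that $Q\succ0$ below, put*

$$P=K_0+\epsilon I,\quad Q=P-\epsilon AA',\quad H_k=I,\quad R_k=(\epsilon^{-1}I-P^{-1})^{-1}.$$

*The steady-state Kalman gain of each sensor is $G_k=I-\epsilon P^{-1}$. For one node, $K=K_0$. On any graph with $C_k=I/(2\Delta)$, the unattacked KCF is stable for small $\epsilon$, and $K\to I\otimes K_0$ as $\epsilon\to0$.*

*Proof.* The prior covariance $P$ gives the posterior covariance $(P^{-1}+R_k^{-1})^{-1}=\epsilon I$, so $P$ solves the Riccati equation. For one node, $G\Sigma G'$ is the prior minus the posterior covariance, which is $K_0$.

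On a graph, the matrix of the unattacked error recursion tends to $-(L\otimes A)/(2\Delta)$, which is stable. Its driving noise $(I-G_k)w-G_kv_k$ has covariance tending to zero. Hence $\Sigma_k\to K_0$, while $G_k\to I$. ∎

*Part (c).* If $\gamma=1$, let $|x^*|\to\infty$ with the budget fixed. Both deviations are then asymptotic to $N|x^*|^2$.

Now let $\omega>\pi/2$, and suppose first that $\beta>1$ and $\kappa<\infty$. Take one node with $K=\operatorname{diag}(1,\kappa)$. After an orthogonal change of the coordinates of $u$, we have $B=K^{1/2}$. Put

$$\theta=(\sqrt{k_+},\sqrt{k_-})',\qquad u=B\theta/\lambda,\qquad u^*=\operatorname{diag}(\tau,-\tau)\,u .$$

Then $|u|^2=\beta|u^*|^2$. The vector $\phi=B(u-u^*)=\operatorname{diag}(k_-,k_+)\theta/\lambda$ makes the angle $\arcsin\sigma$ with $\theta$.

Let $\delta$ point in the direction reached by turning a further $\arcsin\varrho$ beyond $\phi$, and let $|\delta|=-|\theta|\cos\omega$. Then $|\theta+\delta|=|\theta|\sin\omega$. Choose $\lambda$ so that $|\phi|=\sqrt{1-\varrho^2}\,|\delta|$. This gives $|\delta-\phi|=\varrho|\delta|$, so some reflection $O$ satisfies $\varrho O\delta=\delta-\phi$.

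Put $A=\varrho O$ and $x^*=\theta+(I-A)^{-1}Bu$, and realize $(A,K)$ by Lemma 4. Then $(\theta,u,\lambda)$ satisfies (3) with budget $|u|^2$. The pair $(\theta+\delta,u^*)$ is feasible in Lemma 2(b) with budget $|u|^2/\beta$. So equality holds in (a).

This example is also admissible for any larger $\kappa$ and any smaller $\beta$, because $D^*$ is nonincreasing. Continuity of $\gamma$ therefore covers $\beta=1$ and $\kappa=\infty$.

On a prescribed graph, start from the example for some $\kappa'<\kappa$ and $\beta'>\beta$, and let $\epsilon\to0$ in Lemma 4. For the same $\lambda$, the myopic steady state tends to $\mathbf 1\otimes\theta$ and its energy tends to $N|u|^2$. The energy needed to hold the state at $\mathbf 1\otimes(\theta+\delta)$ tends to $N|u|^2/\beta'$. Finally let $\kappa'\to\kappa$ and $\beta'\to\beta$. ∎

## Appendix B: Proof of Theorem 2

### 1) Normalization

Let $\tau=\beta^{-1/2}$, $m=(1-A)/(Ac)$ and $W=mI+L$. Then $I-F=AcW$ and $r=Ac\,mx^*\mathbf 1$. We may assume $D^{\rm my}(\beta\mathcal E)>0$, so that $x^*\ne0$ and $\lambda>0$.

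Divide the errors by $mx^*$, and let $V=K/(\lambda Ac)$, a positive diagonal matrix. By Lemma 2, the myopic steady state solves

$$(W+V)\theta=\mathbf 1.\tag{5}$$

A state $\theta^*$ can be held with at most $1/\beta$ of the myopic energy exactly when

$$g'V^{-1}g\le\tau^2\,\theta'V\theta,\qquad\text{where } g=\mathbf 1-W\theta^*.\tag{6}$$

We must find the largest possible order of $|\theta|^2/|\theta^*|^2$.

### 2) Two estimates

The maximum principle applied to (5) gives $0<\theta_k\le1/m$. Hence $L\theta\le\mathbf 1$ entrywise. Put $s=\sum_k\theta_k$. Multiplying (5) by $\mathbf 1'$ and by $\theta'$ gives

$$ms+\mathbf 1'V\theta=N,\qquad \theta'W\theta+\theta'V\theta=s.\tag{7}$$

The first estimate is

$$\theta_{\max}\le2s^{2/3}+s/N.\tag{8}$$

To prove it, order the values as $\theta_{(1)}\ge\dots\ge\theta_{(N)}$, and sum $L\theta\le\mathbf 1$ over the top $j<N$ nodes. Only edges leaving that set contribute. There is at least one such edge, and each contributes at least $\theta_{(j)}-\theta_{(j+1)}$. So $\theta_{(j)}-\theta_{(j+1)}\le j$, and therefore

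$$\theta_{\max}\le s/j+j(j-1)/2\le s/j+(j-1)^2\qquad(1\le j\le N).$$

Taking $j=\min\{N,\lceil s^{1/3}\rceil\}$ gives (8).

For the second estimate, let $0\le\psi\le\theta$ entrywise. By the Cauchy–Schwarz inequality, (6) and (7), we have $\psi'g\le\tau\theta'V\theta\le\tau s$. Hence

$$|W\psi|\,|\theta^*|\ \ge\ \psi'W\theta^*\ \ge\ \mathbf 1'\psi-\tau s.\tag{9}$$

### 3) Upper bound for general graphs

Since $W\theta=\mathbf 1-V\theta$, $V\theta\ge0$ and $\mathbf 1'V\theta\le N$, we have $|W\theta|^2\le N+N^2$. By (7), also

$$|W\theta|^2\le(m+2\Delta)\,\theta'W\theta\le N+2\Delta s.$$

By (8), $|\theta|^2/s^2\le\min\{1,\,2s^{-1/3}+1/N\}$. Taking $\psi=\theta$ in (9) gives

$$(1-\tau)^2\frac{|\theta|^2}{|\theta^*|^2}\le N+\Big(2s^{-1/3}+\frac1N\Big)\min\{N^2,2\Delta s\}\le2N+2(2\Delta)^{1/3}N^{4/3}.$$

The last step uses $\min\{a,b\}\le a^{2/3}b^{1/3}$. The right side is at most $5\Delta^{1/3}N^{4/3}$.

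### 4) Upper bound for $\Delta=2$

The graph is a cycle or a line. Extend $\theta$ to $\mathbb Z$, periodically for a cycle and by reflection about $1/2$ and $N+1/2$ for a line. Then $-L$ acts as the second difference.

On $[i,i+1]$, let $\Theta(x)$ be the linear interpolation of $\theta$ plus $(x-i)(i+1-x)/2$. Then $\Theta\ge0$, and $\Theta(x)+x^2/2$ is convex because $L\theta\le\mathbf 1$. Put

$$\mu=1+\frac1{1-\tau}\ge2,\qquad \Psi(x)=\inf_{y\in\mathbb R}\Big\{\Theta(y)+\frac\mu2(x-y)^2\Big\},\qquad\psi_i=\Psi(i).$$

The sequence $\psi$ has the symmetries of the extension, and $0\le\psi\le\theta$.

The function $\Psi(x)-\mu x^2/2$ is concave, being an infimum of affine functions. The function $\Psi(x)+x^2$ is convex, because

$$\Theta(y)+\frac\mu2(x-y)^2+x^2=\Big(\Theta(y)+\frac{y^2}2\Big)+\frac{\mu-2}2(x-y)^2+\frac{(2x-y)^2}2$$

is jointly convex. So $|(L\psi)_i|\le\mu$ and $|(W\psi)_i|\le1+\mu$. Also $\sum_i|(W\psi)_i|\le(m+4)s$. Therefore

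$$|W\psi|^2\le(1+\mu)^2\min\{N,(m+4)s\}.$$

Let $\pi_i=(\theta_{i+1}-\theta_{i-1})/2$. Then $\pi_i+i$ is a subgradient of $\Theta(x)+x^2/2$ at $i$, so

$$\Theta(y)\ge\theta_i+\pi_i(y-i)-(y-i)^2/2.$$

It follows that $\psi_i\ge\theta_i-\pi_i^2/(2\mu-2)$. Since $\sum_i\pi_i^2\le\theta'L\theta\le s$, the right side of (9) is at least $(1-\tau)s/2$. Using $|\theta|^2\le s\,\theta_{\max}$, we obtain

$$\frac{|\theta|^2}{|\theta^*|^2}\le\frac{4(1+\mu)^2}{(1-\tau)^2}\min\Big\{\frac{N\theta_{\max}}s,\ 1+4\theta_{\max}\Big\}.$$

By (8), the first entry of the minimum is at most $3N^{2/3}$ if $s\ge N$. The second is at most $13N^{2/3}$ if $s\le N$.

### 5) A criterion for lower bounds

Suppose that vectors $\theta\ge0$ and $\theta^*\neq0$ on an admissible graph satisfy

$$(L\theta)_k=\tfrac12\ \text{ whenever }\theta_k>0,\qquad 4\beta\sum_k\theta_k\big(1-(L\theta^*)_k\big)^2<\sum_k\theta_k.\tag{10}$$

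We claim that $\Gamma(N,\Delta)\ge|\theta|^2/|\theta^*|^2$.

The vector $\mathbf 1-L\theta$ equals $1/2$ on the support of $\theta$ and is at least $1$ elsewhere. For small $\epsilon,m>0$, put

$$\tilde\theta=\theta+\epsilon\mathbf 1,\qquad f=\mathbf 1-W\tilde\theta>0,\qquad V_{kk}=f_k/\tilde\theta_k.$$

Then $\tilde\theta$ solves (5), and (6) reads $\beta\sum_k\tilde\theta_kg_k^2/f_k\le\sum_k\tilde\theta_kf_k$. By (10), this holds strictly at $\epsilon=m=0$, and hence for small $\epsilon,m>0$.

It remains to realize $m$ and $V$. Take $c=1/\Delta$, $A=1/(1+cm)$, $Q=1-A^2$, $H_k=1$ and $R_k=\rho/V_{kk}$, and let $\rho\to\infty$. The local prior variances tend to $1$, so the Kalman gains satisfy $G_kR_k\to1$. The matrix of the unattacked error recursion tends to the stable matrix $F$, and its noise covariance stays bounded. So $\Sigma_k=R_k+O(1)$ and $\rho K\to V$. With $\lambda=1/(\rho Ac)$, the claim follows by continuity, and then by letting $\epsilon\to0$.

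### 6) The examples

Both examples contain a *tail*. This is a path on nodes $0,\dots,n$, whose interior nodes have no other neighbors, with

$$\theta_i=i(n-i)/4,\qquad\theta_i^*=0.$$

The tail contributes less than $\beta n^3/6$ to the left side of the inequality in (10), and $(n^5-n)/480$ to $|\theta|^2$. Off the tail we will have $L\theta^*=1$ wherever $\theta>0$. So the inequality in (10) holds if the sum of $\theta$ off the tail is at least $\beta n^3/6$.

*The line.* Number the nodes $0,\dots,N-1$, and take $n=\lfloor(N/(3\beta))^{1/3}\rfloor$. At the nodes $n+1,n+3,\dots$ that are smaller than $N-1$, put $\theta=1/4$ and $\theta^*=1/2$. At the other nodes off the tail, put both equal to $0$.

For large $N$, the sum of $\theta$ off the tail is at least $N/16$, so (10) holds. Since $|\theta^*|^2\le N$, the ratio is at least $c_\beta N^{2/3}$.

*Degree $\Delta\ge3$.* Let $\ell$ be the power of two in $(N/8,N/4]$. Let $d$ be the largest power of two not exceeding $\min\{\Delta-1,\ell\}$, so that $d\ge\max\{2,\Delta/16\}$. Choose $h$ with $d^{h-1}<\ell\le d^h$.

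Let levels $0,\dots,h-1$ form a complete $d$-ary tree. Split level $h-1$ into $\ell/d$ equal groups, and join all nodes of each group to $d$ new nodes. These $\ell$ new nodes form level $h$. There are at most $3\ell$ nodes so far, and exactly $d^j$ edges between levels $j-1$ and $j$.

The remaining nodes form a path $0,1,\dots$, with node $0$ joined to the root. All degrees are at most $d+1\le\Delta$. Place the tail at the start of this path, with

$$n=\big\lfloor(\ell^2/(\beta d))^{1/3}\big\rfloor,$$

and put $\theta=\theta^*=0$ on the rest of the path. The tail fits for large $N$, and $n\to\infty$ uniformly in $\Delta$ because $d\le\ell$.

For $1\le j\le h$, let $a_j$ be the number of nodes in levels $j,\dots,h$, divided by $d^j$. Then $\ell/d^j\le a_j\le3\ell/d^j$. On level $j$, for $0\le j\le h$, put

$$\theta=\tfrac12(a_1+\dots+a_j),\qquad\theta^*=-(a_{j+1}+\dots+a_h).$$

The vector $L\theta^*$ is constant on each level $j\ge1$. Its sum over that level is $d^ja_j-d^{j+1}a_{j+1}$ (with $a_{h+1}=0$), which is the size of the level. So $L\theta^*=1$ on these levels, and likewise $L\theta=1/2$.

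The sum of $\theta$ over level $h$ is at least $\ell^2/(2d)$, so (10) holds. Moreover,

$$|\theta^*|^2\le\sum_{j=0}^{h-1}d^j\Big(\frac{6\ell}{d^{j+1}}\Big)^2\le\frac{72\,\ell^2}{d^2}.$$

The ratio is therefore at least a constant times $n^5d^2/\ell^2$, which is at least $c_\beta\Delta^{1/3}N^{4/3}$. ∎

## Appendix C: Proof of Theorem 3

*Uniqueness.* By (2), $E_\lambda$ is continuous on $[0,A_0]$. Take $\lambda_1<\lambda_2$, and work in the Hilbert space of Appendix A with $\delta=\bar\theta_2-\bar\theta_1$ and $\phi=B(\bar u_1-\bar u_2)$. Since $|\delta-\phi|\le\|F\||\delta|$,

$$0\le\langle\delta,\phi\rangle=\langle\lambda_2\bar u_2-\lambda_1\bar u_1,\ \bar u_1-\bar u_2\rangle .$$

Rearranging gives

$$(\lambda_2-\lambda_1)(E_{\lambda_1}-E_{\lambda_2})\ge(\lambda_1+\lambda_2)|\bar u_1-\bar u_2|^2 .$$

So $E_\lambda$ is nonincreasing. If both energies equal $\mathcal E$, then $\bar u_1=\bar u_2$. This gives $\delta=0$, hence $(\lambda_2-\lambda_1)\bar u_1=0$. Then $\mathcal E=|\zeta|^2\le E_{A_0}$, a contradiction.

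*Convergence.* Along the online attack,

$$|\theta(t)|\le\|F\||\theta(t-1)|+|r|+|B\zeta(t)|.$$

So all moments of $\theta(t)$ and $u(t)$ are bounded in $t$.

Let $P_\lambda$ be the transition operator of $\theta$ under the $\lambda$-rule, and let $e_\lambda(\theta)$ be the expected energy of the next step from state $\theta$. On quadratic polynomials modulo constants, $P_\lambda$ has spectral radius at most $\|F\|$ and is smooth in $\lambda$. Hence there are quadratic polynomials $U_\lambda$, with coefficients smooth on $[0,A_0]$, such that $U_\lambda-P_\lambda U_\lambda=e_\lambda-E_\lambda$. Thus

$$\varepsilon(t):=|u(t)|^2-E_{\lambda(t-1)}=\nu(t)+U_{\lambda(t-1)}(\theta(t-1))-U_{\lambda(t-1)}(\theta(t)),$$

where $\nu(t)$ is a martingale difference sequence with bounded variance.

The series $\sum b(t)\nu(t)$ converges almost surely. Summation by parts turns the rest of $\sum b(t)\varepsilon(t)$ into a series with terms

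$$b(t+1)U_{\lambda(t)}(\theta(t))-b(t)U_{\lambda(t-1)}(\theta(t)).$$

Their expected absolute values are $O\big(b(t)-b(t+1)+b(t)^2\big)$, which is summable. The final boundary term tends to zero almost surely, because its second moments are summable. So $\sum b(t)\varepsilon(t)$ converges almost surely.

We now use the scalar case of the Kushner–Clark theorem [16, Theorem 5.3.1]. It states that a projected recursion such as (4) converges to an interior point $\lambda^*$ if its weighted noise series converges and its drift is continuous, positive below $\lambda^*$ and negative above it. Here the drift is $E_\lambda-\mathcal E$, so $\lambda(t)\to\lambda^*$ almost surely.

Finally, drive the $\lambda^*$-rule with the same noise. The difference $\delta(t)$ between the two states satisfies

$$|\delta(t)|\le\|F\||\delta(t-1)|+O\big(|\lambda(t-1)-\lambda^*|(1+|\theta(t-1)|)\big).$$

The last term tends to zero in $L^2$. Hence so do $\delta(t)$ and the difference between the two inputs. ∎

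## Appendix D: Proof of Theorem 4

Apply Lemma 4 with

$$A=\frac52\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad K_0=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad\epsilon=\frac1{25}.$$

Since $\|A\|=5$, we have $Q\succ0$ and $\|(I-G)A\|\le1/5$. So Assumption 1 of [1] holds. Also $\zeta$ has covariance $I$, and $B\zeta$ has covariance $K_0$.

The closed-loop matrix $\lambda(\lambda I+K_0)^{-1}A$ has rank one, and its nonzero eigenvalue is

$$\mu_\lambda=\frac{20\lambda}{(\lambda+1)(\lambda+9)}.$$

This is at least $1$ exactly when $1\le\lambda\le9$. Along a unit left eigenvector, $\theta(t)$ is a scalar autoregression with coefficient $\mu_\lambda$ and noise variance at least $1$. So $\mathbb E|\theta(t)|^2\to\infty$ for these $\lambda$.

If the Gaussian vectors $d(t)$ converged in distribution, their second moments would be bounded. The stable recursion $\hat x(t)=(I-G)A\hat x(t-1)+G(y(t)+d(t))$ would then bound those of $\theta(t)$. This proves (a).

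For $\lambda>9$ the closed loop is stable, $E_\lambda$ is continuous, and $D_\lambda\ge1/(1-\mu_\lambda^2)$. In steady state,

$$D_\lambda=10+\mathbb E|\bar\theta|^2,\qquad E_\lambda=2+\lambda^{-2}\,\mathbb E\,\bar\theta'K_0\bar\theta.$$

For $9<\lambda\le10$, it follows that

$$\frac{D_\lambda-10}{100}\le E_\lambda-2\le\frac{D_\lambda}9 .$$

The left inequality gives $E_\lambda\to\infty$ as $\lambda\downarrow9$, so $E_\lambda$ takes every sufficiently large value on $(9,10]$. The right inequality then gives (b). ∎
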